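# PCA-Net for Darcy flow: what the input spectrum can and cannot guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** PCA-Net approximates the Darcy flow operator at an algebraic rate when the random coefficient has a suitable expansion in $L^\infty$. PCA does not reveal such an expansion, but it does reveal the spectrum of the coefficient. We ask what this spectrum alone guarantees, for uniformly elliptic coefficients in $L^2$ and solutions in $H^1_0$. We show that a decay bound on the input spectrum guarantees an algebraic rate if and only if it is exponential. For input tails of order $d^{-\beta}$ with any $\beta>1$, the worst-case network size at error $\epsilon$ is $\exp(\Theta(\log^2(1/\epsilon)))$. The lower bounds hold for Karhunen–Loève expansions with independent uniform coefficients, in every dimension and at arbitrarily small contrast. For $\beta<1$, dependent coefficients force a strictly higher power of the logarithm. Finally, for inputs bounded by $M$ in a Hilbert space embedded in $L^\infty$, the output spectrum always decays algebraically, but its worst-case exponent is of order $1/\log M$ even when the input spectrum decays exponentially.

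## 1 Introduction

Many surrogate models for parametric PDEs compress the input and output functions to finitely many coordinates and learn the map between these coordinates. PCA-Net (Hesthaven and Ubbiali, 2018; Bhattacharya et al., 2021) compresses by principal component analysis (PCA) and learns with a neural network. Lanthaler (2023) isolated two reasons why the required network can grow faster than every power of the inverse error. The PCA eigenvalues of the outputs may decay slowly, or the operator itself may be too complicated. The second obstacle is the curse of parametric complexity; see also Lanthaler and Stuart (2023).

Darcy flow is the standard example in which both obstacles are avoided. Building on Cohen, DeVore and Schwab (2011), Lanthaler (2023, §3.4.1) treats the solution operator $\Psi^\dagger$ under the law $\mu$ of a coefficient
$$a=\bar a+\sum_\ell\gamma_\ell z_\ell\rho_\ell,\qquad |z_\ell|\le1,\qquad \gamma_\ell\lesssim\ell^{-1-\alpha},$$
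where the $\rho_\ell$ are orthonormal in a Hilbert space embedded in $L^\infty$. From this expansion and an ellipticity condition he derives two bounds on the tail sums $\mathcal R_d$ of the PCA eigenvalues:
$$\mathcal R_d(\mu)\lesssim d^{-2\alpha-1},\qquad \mathcal R_d(\Psi^\dagger_\#\mu)\lesssim_\eta d^{-2\alpha+\eta}\quad(\eta>0).\tag{1}$$
The expansion is only assumed to exist, and PCA-Net never sees it. The first bound in (1), by contrast, concerns a quantity that can be estimated before any PDE is solved. Does the first bound imply anything like the second? More generally, **which decay of the input spectrum guarantees that PCA-Net is efficient for Darcy flow?**

The closest results concern Kolmogorov widths in $L^\infty$, and they suggest that algebraic decay should suffice. Cohen and DeVore (2016) proved that holomorphic maps, including $\Psi^\dagger$, preserve algebraic decay of widths with the loss of about one power. Li and Zhang (2026) made this loss arbitrarily small. Bachmayr and Cohen (2017) and Bachmayr, Cohen and Dahmen (2018) estimated the ranks of solutions for particular parametrizations, and the latter paper includes algebraic lower bounds. Franco et al. (2023) bound the error of *nonlinear* autoencoders through the input spectrum. Bachmayr, Cohen, DeVore and Migliorati (2017, §7) observed that a Karhunen–Loève basis is optimal in $L^2$, whereas the PDE analysis calls for $L^\infty$. To our knowledge, the cost of this mismatch for PCA has not been determined.

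Our contributions are as follows, with $L=\log(1/\epsilon)$.

- **Sharp complexity bounds.** Theorem 1 converts the decay of the input spectrum in $L^2$ into matching upper and lower bounds on the network size. Tails $d^{-\beta}$ with $\beta>1$ cost $\exp(\Theta(L^2))$ in the worst case. Stretched exponential tails cost $\exp(\Theta(L\log L))$.
- **The threshold for algebraic rates.** A bound on the input spectrum guarantees an algebraic rate exactly when it is exponential (Theorem 3).
- **A transition at $\beta=1$.** For $\beta<1$, the cost can be at least $\exp(cL^{1+2/(1+\beta)})$ (Theorem 4). We do not have a matching upper bound for $\beta\le1$.
- **Only the first obstacle occurs.** For every uniformly elliptic input law, a network of size polynomial in $1/\epsilon$ and the two PCA dimensions suffices (Theorem 5).
- **Stronger input norms.** In spaces embedded in $L^\infty$, the first bound in (1) still does not imply the second. For bounded inputs, the worst-case output exponent is set by the radius of the support (Theorem 6).

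### 1.1 Overview

Section 2 fixes the setting and recalls the known results we use. Section 3 states the theorems and explains the main ideas, and Section 4 concludes. Complete proofs are in Appendices A–D.

### 1.2 Notation

Positive constants $c,C$ may change from line to line. They depend only on the data $D,f,\theta$ of Section 2.2, unless stated otherwise. We write $[q]=\{1,\dots,q\}$. For a finite set $Y$, the space $\mathbb R^Y$ carries the $L^2$ norm of the uniform probability measure.

## 2 PCA-Net methodology

### 2.1 Principal component analysis

Let $u$ be a random element of a separable Hilbert space with finite second moment. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[u\otimes u]$. The optimal projection error is
$$\mathcal R_d(u)=\min_{\dim V\le d}\mathbb E\operatorname{dist}(u,V)^2=\sum_{j>d}\lambda_j .$$
We also write $\mathcal R_d(\mu)$ when $u\sim\mu$. Three properties follow from the first expression. For a bounded linear map $T$, and a random scalar $Z\ge z>0$ that may depend on $u$,
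$$\mathcal R_d(Tu)\le\|T\|^2\mathcal R_d(u),\qquad \mathcal R_d(Zu)\ge z^2\mathcal R_d(u),\qquad \big|\mathcal R_d(u)^{1/2}-\mathcal R_d(u')^{1/2}\big|^2\le\mathbb E\|u-u'\|^2.\tag{2}$$

We use the following estimate of Lanthaler (2023, §2.2). Suppose $u$ is bounded, $0<\delta<1/2$ and $N\ge\log(2/\delta)$. With probability at least $1-\delta$, empirical PCA of dimension $d$ from $N$ independent samples has mean-square projection error at most
$$\mathcal R_d(u)+C\sqrt{d\log(2/\delta)/N},\tag{3}$$
where $C$ depends only on the bound for $\|u\|$.

### 2.2 Darcy flow

Fix a bounded smooth domain $D\subset\mathbb R^n$ with $n\ge1$, a source $0\ne f\in L^2(D)$, and $\theta\in(0,1)$. Put
$$\mathcal A_\theta=\{a\in L^\infty(D):\|a-1\|_{L^\infty}\le\theta\}.$$
Any two-sided ellipticity bounds take this form after scaling. For $a\in\mathcal A_\theta$, let $w=\Psi^\dagger(a)$ solve
$$-\nabla\cdot(a\nabla w)=f,\qquad w\in\mathcal Y:=H^1_0(D),$$
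where $\|w\|_{\mathcal Y}=\|\nabla w\|_{L^2}$. These solutions are uniformly bounded in $\mathcal Y$. All input laws are concentrated on $\mathcal A_\theta$. The input space is $\mathcal X=L^2(D)$, except in Sections 3.4 and 3.5.

Define $S(b):\mathcal Y\to\mathcal Y$ by $\langle S(b)v,v'\rangle_{\mathcal Y}=\int_D b\nabla v\cdot\nabla v'$, so that $\|S(b)v\|_{\mathcal Y}\le\|b\nabla v\|_{L^2}$. With $w_0=\Psi^\dagger(1)$, we have the Neumann series
$$\Psi^\dagger(a)=\sum_{k\ge0}S(1-a)^kw_0.\tag{4}$$

Set $\theta'=(1+\theta)/2$. By Meyers (1963), there is $p>2$ such that $\|\nabla\Psi^\dagger(a)\|_{L^p}\le C$ for all $a\in\mathcal A_{\theta'}$. Put $\kappa=1-2/p$. Subtracting two equations and applying Hölder's inequality, as in Bonito, DeVore and Nochetto (2013), gives
$$\|\Psi^\dagger(a)-\Psi^\dagger(b)\|_{\mathcal Y}\le C\|(a-b)\nabla\Psi^\dagger(a)\|_{L^2}\le C\|a-b\|_{L^2}^{\kappa},\qquad a,b\in\mathcal A_{\theta'}.\tag{5}$$

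We call $\mu$ **affine-uniform** if it is the law of
$$a=1+\sum_\ell\gamma_\ell z_\ell\rho_\ell,\qquad \sum_\ell\gamma_\ell|\rho_\ell(x)|\le\theta\quad\text{a.e.},$$
where $\gamma_1\ge\gamma_2\ge\cdots\ge0$, the $z_\ell$ are independent and uniform on $[-1,1]$, and the $\rho_\ell$ are orthonormal in $L^2$ with mean zero. In this case $\mathcal R_d(\mu)=\frac13\sum_{\ell\ge d}\gamma_\ell^2$ for $d\ge1$. The first bound in (1) is then equivalent to $\gamma_\ell\lesssim\ell^{-1-\alpha}$.

### 2.3 PCA-Net architecture

A PCA-Net is a composition $\Psi=\mathcal D_{\mathcal Y}\circ\psi\circ\mathcal E_{\mathcal X}$. The encoder computes the first $d_{\mathcal X}$ PCA coordinates of the input. The map $\psi$ is a ReLU network, and $\operatorname{size}(\psi)$ counts its nonzero weights and biases. The decoder forms a linear combination of the first $d_{\mathcal Y}$ PCA eigenvectors of $\Psi^\dagger_\#\mu$.

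The *error* of $\Psi$ is $\mathbb E\|\Psi^\dagger(a)-\Psi(a)\|_{\mathcal Y}^2$. Let $W_\mu(\epsilon)$ be the least network size for which error at most $\epsilon$ is possible. We say that $\mu$ **admits an algebraic rate** if $W_\mu(\epsilon)=O(\epsilon^{-s})$ for some $s$.

Each output of $\psi$ that is not identically zero needs a nonzero parameter in the last layer. Hence, as in Lanthaler (2023, §3.2),
$$\mathcal R_d(\Psi^\dagger_\#\mu)>\epsilon\quad\Longrightarrow\quad W_\mu(\epsilon)>d.\tag{6}$$
All our lower bounds come from (6). They therefore also bound $d_{\mathcal Y}$, and they hold for any encoder, any activation function and any linear decoder.

## 3 Approximation theory

### 3.1 Sharp complexity bounds

We describe an input spectrum by the number of modes it needs per digit of accuracy. For a nondecreasing $g:[1,\infty)\to[1,\infty)$, let $\mathcal M_g$ be the set of laws satisfying
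$$\mathcal R_d(\mu)\le e^{-L}\qquad\text{whenever } L\ge1\text{ and } d\ge L\,g(L).$$

**Theorem 1.**

*(a) If $g$ is unbounded, there is an affine-uniform $\mu\in\mathcal M_g$ such that, for all large $L$,*
$$W_\mu(e^{-L})\ge g(cL)^{cL}.$$

*(b) If $g(L)=O(e^{L/\beta})$ for some $\beta>1$, then every $\mu\in\mathcal M_g$ satisfies, for all $L\ge1$,*
$$W_\mu(e^{-L})\le(2g(CL))^{CL},$$
*where $C$ may depend on $g$. The PCA dimensions obey the same bound. For $\delta\in(0,1)$, this size and error are achieved with probability at least $1-\delta$ by empirical PCA from at most $(2g(CL))^{CL}\log(4/\delta)$ samples.*

Up to constant factors in $L$, an input dimension $L\,g(L)$ thus becomes a cost $g(L)^L$. Taking $g$ to be an exponential or a power gives the following.

**Corollary 2.** *The following bounds hold for small $\epsilon$, with constants that may depend on the assumed tail bound.*

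*(a) Let $\beta>1$. If $\mathcal R_d(\mu)=O(d^{-\beta})$, then $W_\mu(\epsilon)\le\exp(C\log^2(1/\epsilon))$. Some affine-uniform law with this decay has $W_\mu(\epsilon)\ge\exp(c\log^2(1/\epsilon))$.*

*(b) Let $0<\gamma<1$. If $\mathcal R_d(\mu)=O(e^{-d^\gamma})$, then $W_\mu(\epsilon)\le\epsilon^{-C\log\log(1/\epsilon)}$. Some affine-uniform law with this decay has $W_\mu(\epsilon)\ge\epsilon^{-c\log\log(1/\epsilon)}$.*

**Proof.** For the upper bounds, take $g(L)=Ke^{L/\beta}$ and $g(L)=KL^{1/\gamma-1}$ with $K$ large. For the lower bounds, take $g(L)=e^{L/(2\beta)}$ and $g(L)=L^{1/\gamma-1}$, noting that $Le^{L/(2\beta)}\le2\beta e^{L/\beta}$. ∎

**Sketch of proof of Theorem 1.** In a finely layered medium, the derivative of $w$ across the layers is locally proportional to $1/a$. Take $a=1+\frac\theta m(b_1+\dots+b_m)$, where each $b_i$ has $q$ modes. Then $a$ has $mq$ random modes. The power series of $1/a$ contains the product $b_1\cdots b_m$ with a coefficient of magnitude $m!(\theta/m)^m\ge(\theta/e)^m$, and this product can have $q^m$ equal PCA eigenvalues. We place a sequence of such blocks in disjoint slabs.

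For the upper bound, we truncate (4) and the PCA expansion of $a$. The difficulty is that PCA truncation can destroy ellipticity. When $\beta>1$, the square roots of the eigenvalues are summable. This restores ellipticity once a small set of inputs and a small fixed subset of $D$ are discarded. Theorem 5 then supplies the network.

**Remark.** Take $g(L)=L$ in the construction of Appendix B.2. Every realization agrees with an element of a fixed $d$-dimensional space outside a set of volume at most $e^{-\sqrt d}$, and differs from it by at most $\theta$ on that set. The set of realizations therefore has Kolmogorov widths at most $e^{-\sqrt d/p}$ in every $L^p$ with $p<\infty$. Its image under $\Psi^\dagger$ has no algebraic width decay. So, for Darcy flow, $L^\infty$ cannot be replaced by any $L^p$ with $p<\infty$ in the conclusions of Cohen and DeVore (2016) and Li and Zhang (2026).

The examples are necessarily rough. A second moment of the solutions in $H^{1+\zeta}$, for any $\zeta>0$, would force algebraic output decay (Lanthaler, 2023, §3.3).

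### 3.2 The threshold for algebraic rates

The next result assumes only monotonicity of the decay profile.

**Theorem 3.** *For a nonincreasing $r:\mathbb N\to(0,\infty)$, the following are equivalent.*

1. *Every law with $\mathcal R_d(\mu)\le r(d)$ for all $d\ge1$ admits an algebraic rate.*
2. *Every affine-uniform law with this property admits an algebraic rate.*
3. *There are $K,s>0$ such that $r(d)\le Ke^{-sd}$ for all $d$.*

For example, even input tails as small as $\exp(-d/\log d)$ do not guarantee an algebraic rate.

### 3.3 A transition at $\beta=1$

The condition $\beta>1$ corresponds to $\alpha>0$ in (1). Below this threshold, the upper bound of Corollary 2(a) is false.

**Theorem 4.** *For each $0<\beta<1$, there are a law with $\mathcal R_d(\mu)=O(d^{-\beta})$ and a constant $c>0$ such that, for all small $\epsilon$,*
$$W_\mu(\epsilon)\ge\exp\Big(c\,\big(\log(1/\epsilon)\big)^{1+\frac2{1+\beta}}\Big).$$

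**Sketch of proof.** We take $a=1+\theta\cos\Phi$, where $\Phi$ is a sum of $B$ interactions of strength about $1/m$ between random signs and spatial signs. The tail condition allows $B\approx m^{1+2/(1+\beta)}$ on a slab of volume $e^{-Cm}$. The function $1/a$ contains the harmonic $e^{im\Phi}$ with amplitude $e^{-O(m)}$. In this harmonic every interaction has strength of order one, and there are $2^B$ equal eigenvalues.

Dependence between the PCA coordinates matters here. For affine-uniform laws, the upper bound $\exp(C\log^2(1/\epsilon))$ holds for every $\beta>0$; see the end of Appendix C.

### 3.4 Only the first obstacle occurs

Let $\mathcal X$ now be any separable Hilbert space continuously embedded in $L^2(D)$. The constants in this subsection may depend on the norm of the embedding.

**Theorem 5.** *Let $\mu$ be a law on $\mathcal A_\theta$ with finite second moment in $\mathcal X$. Let the encoder and decoder be given by any orthonormal systems of sizes $d_{\mathcal X}$ and $d_{\mathcal Y}$. Denote their mean-square projection errors under $\mu$ and $\Psi^\dagger_\#\mu$ by $\eta_{\mathcal X}$ and $\eta_{\mathcal Y}$. For $0<\epsilon<1/2$, there is a ReLU network $\psi$ such that*
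$$\mathbb E\|\Psi^\dagger(a)-\Psi(a)\|_{\mathcal Y}^2\le C(\eta_{\mathcal X}^\kappa+\eta_{\mathcal Y}+\epsilon),\qquad \operatorname{size}(\psi)\le C\epsilon^{-1}d_{\mathcal Y}(d_{\mathcal X}+d_{\mathcal Y})\log^3(2d_{\mathcal Y}/\epsilon).$$
*In particular, if $\mathcal R_d(\mu)$ decays algebraically, then $\mu$ admits an algebraic rate if and only if $\mathcal R_d(\Psi^\dagger_\#\mu)$ decays algebraically.*

The network emulates a reduced basis solver, following Kutyniok et al. (2022) and, for Richardson iteration, Marcati and Schwab (2024). The additional issue here is that the encoded coefficient need not be elliptic. We clip it at quadrature nodes sampled from the energy density of the output basis. This adapts the sampling of Cohen and Migliorati (2017) and requires no spatial smoothness.

### 3.5 Input spaces embedded in $L^\infty$

Finally, we return to the norms used in (1). Call a separable Hilbert space $\mathcal X\subset L^\infty(D)$ *embedded* if $\|\cdot\|_{L^\infty}\le\|\cdot\|_{\mathcal X}$. The input PCA is now taken in $\mathcal X$.

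**Theorem 6.** *Let $M\ge8$.*

*(a) If $\mathcal X$ is embedded and $\|a\|_{\mathcal X}\le M$ almost surely, then*
$$\mathcal R_d(\Psi^\dagger_\#\mu)\le Cd^{-c/\log M}\qquad(d\ge1).$$

*(b) There are $\mathcal X$ and $\mu$ as in (a) for which $\mathcal R_d(\mu)$ decays exponentially and*
$$\mathcal R_d(\Psi^\dagger_\#\mu)\ge c\,d^{-C/\log M}\qquad(d\ge1).$$

*(c) For every $\beta>0$, there are an embedded space $\mathcal X$ and a law with $\mathcal R_d(\mu)=O(d^{-\beta})$ such that $W_\mu(\epsilon)\ge\exp(c_\beta\log^2(1/\epsilon))$ for all small $\epsilon$.*

By (a) and Theorem 5, boundedness in an embedded space and algebraic input decay together give an algebraic rate, with no expansion assumed. By (c), boundedness cannot be dropped. By (b), the exponent in the second bound of (1) does not follow from the first bound, even for bounded inputs.

## 4 Conclusion

Darcy flow can turn a rapidly decaying PCA spectrum into one with no algebraic decay. In $L^2$, only exponential input decay rules this out, and input tails $d^{-\beta}$ with $\beta>1$ have worst-case cost $\exp(\Theta(\log^2(1/\epsilon)))$. The superpolynomial growth comes entirely from the linear decoder.

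Two questions remain open. First, we do not know whether Theorem 4 is sharp, or even whether the cost is always quasi-polynomial for $\beta\le1$. Second, our lower bounds use the energy norm, the output norm in (1). For outputs in $L^2$, or for scalar observables, the first obstacle disappears. We do not know whether algebraic input decay then suffices.

## Appendix A. Layered media

The following lemma reduces all our lower bounds to finite-dimensional calculations. It quantifies the classical fact that the normal flux in a laminate does not oscillate; see Tartar (2009).

**Lemma 7.** *There are $v_0\in(0,1]$ and $c_0>0$ with the following property. Let $Y_k$, $k\ge1$, be finite sets, and let $b_k\in[-1,1]^{Y_k}$ be random vectors with any joint law. Let $v_k>0$ satisfy $\sum_{k\ge1}v_k\le v_0$. Then there are disjoint deterministic sets $D_{k,y}\subset D$, of volume $v_k/|Y_k|$, such that the law $\mu$ of*
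$$a=1+\theta\sum_k\sum_{y\in Y_k}b_k(y)\mathbf 1_{D_{k,y}}\tag{7}$$
*satisfies, for all $k$ and $d$,*
$$\mathcal R_d(\Psi^\dagger_\#\mu)\ge c_0v_k\,\mathcal R_d(u_k),\qquad u_k(y):=\frac1{1+\theta b_k(y)}.$$

**Proof.** *Step 1: Regularity of the averaged flux.* Write $x=(t,x')$ with $t=x_1$. Integrals over $x'$ are omitted if $n=1$. Since $0\ne w_0\in H^1_0(D)$, we have $\partial_1w_0\ne0$. Fix $\varphi\in C_c^\infty(D)$ with $\int\varphi\,\partial_1w_0>0$. For $a\in\mathcal A_\theta$ and $w=\Psi^\dagger(a)$, put
$$\sigma_a(t)=\int a\varphi\,\partial_1w\,dx'.$$
Testing the equation with $\varphi(x)\chi(t)$, for $\chi\in C_c^\infty(\mathbb R)$, shows that
$$\sigma_a'(t)=\int(a\nabla w\cdot\nabla\varphi-f\varphi)\,dx'$$
in the sense of distributions. Thus $\|\sigma_a\|_{H^1(\mathbb R)}\le C$, and
$$|\sigma_a(t)-\sigma_a(t')|\le C|t-t'|^{1/2}.\tag{8}$$
The same formulas and the first inequality in (5) give
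$$\|\sigma_a-\sigma_1\|_{L^\infty}\le C\|\sigma_a-\sigma_1\|_{H^1}\le C\|a\nabla w-\nabla w_0\|_{L^2}\le C\|(a-1)\nabla w_0\|_{L^2}.$$

Since $\int\sigma_1>0$, the continuous function $\sigma_1$ is positive somewhere. The right-hand side above is uniformly small if $a-1$ is supported in a thin slab. Hence there are an interval $I$ and $c_1>0$ such that
$$\sigma_a\ge c_1\text{ on }I\qquad\text{whenever }a\in\mathcal A_\theta\text{ equals }1\text{ for }t\notin I.\tag{9}$$
The slab $D\cap\{t\in I\}$ has positive volume. Let $v_0$ be the minimum of this volume and $1$.

*Step 2: The partition.* Choose disjoint intervals $I_k\subset I$ whose slabs $D_k=D\cap\{t\in I_k\}$ have volume $v_k$. Cut $I_k$ into finitely many cells of length at most $\delta_k$, to be fixed below. Cut each cell into $|Y_k|$ intervals whose slabs have equal volume, and label them by $Y_k$. Let $D_{k,y}$ be the union of the slabs labelled $y$. The coefficient (7) then depends only on $t$, and (9) applies to it.

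*Step 3: Linear measurements of the solution.* For $w\in\mathcal Y$, let $Tw(t)=\int\varphi\,\partial_1w\,dx'$, regarded as a function on $D$. Then $\|Tw\|_{L^2(D)}\le C\|w\|_{\mathcal Y}$. Let $(T_kw)(y)$ be the average of $Tw$ over $D_{k,y}$. By Jensen's inequality, $T_k:\mathcal Y\to\mathbb R^{Y_k}$ has norm at most $Cv_k^{-1/2}$.

Now let $w=\Psi^\dagger(a)$, with $a$ as in (7). On $D_{k,y}$ we have $Tw=\sigma_a\,u_k(y)$. Let $Z_k\ge c_1$ be the average of $\sigma_a$ over $D_k$. Each cell has the same weight in the average over $D_{k,y}$ as in the average over $D_k$. By (8), for every realization,
$$\|T_kw-Z_ku_k\|\le C\delta_k^{1/2}.$$
The three inequalities in (2) now yield
$$Cv_k^{-1/2}\,\mathcal R_d(\Psi^\dagger_\#\mu)^{1/2}\ge c_1\mathcal R_d(u_k)^{1/2}-C\delta_k^{1/2}.$$
For fixed $k$, only finitely many of the numbers $\mathcal R_d(u_k)$ are nonzero, and they do not depend on the partition. Choose $\delta_k$ so that the subtracted term is at most $\frac12c_1\mathcal R_d(u_k)^{1/2}$ for all these $d$. For the other $d$, there is nothing to prove. ∎

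The map $u\mapsto\sum_yu(y)\mathbf 1_{D_{k,y}}$ is $\sqrt{v_k}$ times an isometry from $\mathbb R^{Y_k}$ into $L^2(D)$. We use it to regard vectors as functions on $D$.

## Appendix B. Lower bounds

### B.1 Blocks with independent coefficients

For $m,q\ge1$, let $Y=[q]^m\times\{\pm1\}^m$, with elements $(j,s)$. For $i\in[m]$ and $l\in[q]$, define $h_{i,l}(j,s)=s_i\mathbf 1_{\{j_i=l\}}$. These $mq$ vectors are orthogonal and have mean zero. At each point of $Y$, exactly $m$ of them are nonzero. The **$(m,q)$-block** is the random vector
$$b=\frac1m\sum_{i,l}z_{i,l}h_{i,l},\qquad\text{that is,}\qquad b(j,s)=\frac1m\sum_{i=1}^ms_iz_{i,j_i},$$
where the $z_{i,l}$ are independent and uniform on $[-1,1]$. This selection of variables, and the resulting multiplicity of singular values, follow the pattern matrices of Sherstov (2011).

**Lemma 8.** *For the $(m,q)$-block, $u=1/(1+\theta b)$ satisfies*
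$$\mathcal R_d(u)\ge\frac12\Big(\frac{\theta^2}{3e^2}\Big)^m\qquad\text{for }d\le q^m/2.$$

**Proof.** The vectors $\chi_{\mathbf l}(j,s)=q^{m/2}\mathbf 1_{\{j=\mathbf l\}}\prod_is_i$, for $\mathbf l\in[q]^m$, are orthonormal. Writing $u=\int_0^\infty e^{-t(1+\theta b)}\,dt$ and averaging over $s$ gives
$$\langle u,\chi_{\mathbf l}\rangle=(-1)^mq^{-m/2}H(z_{1,l_1},\dots,z_{m,l_m}),\qquad H(\zeta)=\int_0^\infty e^{-t}\prod_{i=1}^m\sinh\Big(\frac{t\theta\zeta_i}m\Big)dt.$$
The integrand has constant sign, and $|\sinh x|\ge|x|$. Therefore
$$|H(\zeta)|\ge m!\,(\theta/m)^m\prod_i|\zeta_i|\ge(\theta/e)^m\prod_i|\zeta_i|,$$
so that $\mathbb EH^2\ge(\theta^2/3e^2)^m$.

The function $H$ is odd in each argument. If $\mathbf l\ne\mathbf l'$, some variable $z_{i,l_i}$ occurs in $\langle u,\chi_{\mathbf l}\rangle$ but not in $\langle u,\chi_{\mathbf l'}\rangle$. The product of these two coordinates thus has mean zero. Hence the projection of $u$ onto the span of the $\chi_{\mathbf l}$ has $q^m$ eigenvalues equal to $q^{-m}\mathbb EH^2$. By (2), $\mathcal R_d(u)\ge(1-dq^{-m})\mathbb EH^2$. ∎

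Apply Lemma 7 to independent $(m_k,q_k)$-blocks. After ordering the modes, the resulting law is affine-uniform. Keeping the constant function and the modes of the blocks up to $k$ gives
$$\mathcal R_d(\mu)\le\sum_{j>k}v_j\qquad\text{for }d\ge1+\sum_{j\le k}m_jq_j.\tag{10}$$
Lemmas 7 and 8 give
$$\mathcal R_d(\Psi^\dagger_\#\mu)\ge v_ke^{-Cm_k}\qquad\text{for }d\le q_k^{m_k}/2.\tag{11}$$

### B.2 Proof of Theorem 1(a)

Choose $k_0\ge1$ with $g(2^{k_0})\ge3$. Use only blocks $k\ge k_0$, with
$$m_k=2^k,\qquad q_k=\lfloor g(m_k)/3\rfloor,\qquad v_k=v_0e^{-2m_k}.$$
Given $L\ge1$, keep the blocks with $m_k\le L$. If there are none, the dimension in (10) is $1$. Otherwise $Lg(L)\ge3$, and the dimension is at most $1+\frac23Lg(L)\le Lg(L)$. The discarded volume is at most $e^{-2L}/(1-e^{-2})\le e^{-L}$. Hence $\mu\in\mathcal M_g$.

By (11), there is $C_1$ such that $\mathcal R_d(\Psi^\dagger_\#\mu)>e^{-C_1m_k}$ for $d\le q_k^{m_k}/2$. For large $L$, choose $k$ with $L/(2C_1)<m_k\le L/C_1$. Since $g$ is unbounded, $q_k/2\ge g(m_k)^{1/2}$ for large $k$. By (6),
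$$W_\mu(e^{-L})>q_k^{m_k}/2\ge g(m_k)^{m_k/2}\ge g(cL)^{cL},\qquad c=1/(4C_1).\qquad∎$$

### B.3 Proof of Theorem 3

Statement 3 implies statement 1 by Theorem 1(b) with a constant $g$. Statement 1 clearly implies statement 2.

Suppose statement 3 fails. For each $k$, there are then arbitrarily large $d$ with $r(d)\ge e^{-d/k}$. Put $d_0=0$, and successively choose such integers $d_k\ge\max(2d_{k-1},4k^2)$. Set
$$q_k=k,\qquad m_k=\lfloor d_k/(4k)\rfloor,\qquad v_k=v_02^{-k}e^{-d_k/k}.$$
Given $d\ge1$, let $k$ be the least index with $d<d_k$. Then
$$1+\sum_{j<k}m_jq_j\le1+d_{k-1}/2\le d.$$
By (10), $\mathcal R_d(\mu)\le\sum_{j\ge k}2^{-j}r(d_j)\le r(d)$.

On the other hand, $k\le m_k$ and $d_k/k\le8m_k$, so $v_k\ge e^{-Cm_k}$. By (11) and (6), there is $C_2$ such that $W_\mu(e^{-C_2m_k})>k^{m_k}/2$ for every $k$. This excludes every algebraic rate, so statement 2 fails. ∎

### B.4 Proof of Theorem 4

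Put $s=1/(1+\beta)$. For $m\ge1$, set
$$B=B_m=\lfloor m^{1+2s}\rfloor,\qquad\tau=\frac\pi{4m},\qquad Y_m=\{\pm1\}^B,\qquad v_m=v_0e^{-2m/s}.$$
Let $b_m(y)=\cos(\omega+\tau\,\xi\cdot y)$, where $\omega\in[0,2\pi)$ and $\xi\in\{\pm1\}^B$ are independent and uniform. Take these blocks independent for different $m$, and apply Lemma 7.

*Step 1: The input spectrum.* Averaging first over $\omega$ and then over $\xi$ gives
$$\mathbb E\,b_m(y)b_m(y')=\frac12\prod_{i=1}^B\big(\cos^2\tau+y_iy_i'\sin^2\tau\big).$$
The Walsh functions diagonalize this kernel. Its eigenvalues are $\frac12(\cos\tau)^{2(B-j)}(\sin\tau)^{2j}$, with multiplicity $\binom Bj$. The sum of their $s$-th powers is at most $(1+\tau^{2s})^B\le e^m$.

The blocks are centered, independent and disjointly supported. The eigenvalues $\lambda_j'$ of $a-1$ therefore satisfy
$$\sum_j(\lambda_j')^s\le\sum_{m\ge1}v_m^se^m\le\sum_{m\ge1}e^{-m}<1.$$
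Thus $\lambda_j'\le j^{-1-\beta}$, and $\mathcal R_{d+1}(\mu)\le d^{-\beta}/\beta$.

*Step 2: The output spectrum.* The Poisson kernel formula gives
$$\frac1{1+\theta\cos t}=\sum_{j\in\mathbb Z}A_je^{ijt},\qquad|A_j|=\frac1{\sqrt{1-\theta^2}}\Big(\frac\theta{1+\sqrt{1-\theta^2}}\Big)^{|j|}\ge(\theta/2)^{|j|}.$$
Define $E_\xi(y)=e^{im\tau\xi\cdot y}=e^{i\pi\xi\cdot y/4}$. These $2^B$ vectors form an orthonormal basis of $\mathbb C^{Y_m}$, since
$$\langle E_\xi,E_{\xi'}\rangle=\prod_i\cos\big(\pi(\xi_i-\xi_i')/4\big).$$

Let $V\subset\mathbb R^{Y_m}$ have dimension at most $d$, and let $Q$ be the complexified orthogonal projection onto $V^\perp$. Parseval's identity in $\omega$, with only the term $j=m$ retained, gives
$$\mathbb E\|Qu_m\|^2\ge|A_m|^2\,2^{-B}\sum_\xi\|QE_\xi\|^2\ge(\theta/2)^{2m}(1-d2^{-B}).$$
By Lemma 7, there is $C_3$ such that $\mathcal R_d(\Psi^\dagger_\#\mu)>e^{-C_3m}$ for $d\le2^{B_m-1}$. Take $m=\lfloor\log(1/\epsilon)/C_3\rfloor$ and apply (6). ∎

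## Appendix C. Upper bounds

### C.1 Proof of Theorem 5

Write $d=d_{\mathcal Y}$. Let $P$ be the input projection, and let $\phi^{\mathcal Y}_1,\dots,\phi^{\mathcal Y}_d$ be the output basis. Fix Borel representatives of the input basis functions and of the $\nabla\phi_j^{\mathcal Y}$.

*Step 1: Clipping and Galerkin projection.* Let $b$ be the pointwise truncation of $Pa$ to $[1-\theta,1+\theta]$. Then $b\in\mathcal A_\theta$ and $|a-b|\le|a-Pa|$.

Let $J(x)\in\mathbb R^{n\times d}$ have columns $\nabla\phi^{\mathcal Y}_j(x)$, so that $\int_DJ^TJ=I$. The Galerkin coefficients $\mathbf c$ for $b$ solve
$$A\mathbf c=F,\qquad A=\int_Db\,J^TJ,\qquad F_j=\int_Df\phi^{\mathcal Y}_j.$$
Here $|F|,|\mathbf c|\le C$. Céa's lemma, (5) and Jensen's inequality give
$$\mathbb E\|\Psi^\dagger(a)-\mathcal D_{\mathcal Y}\mathbf c\|_{\mathcal Y}^2\le C(\eta_{\mathcal X}^\kappa+\eta_{\mathcal Y}).\tag{12}$$

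*Step 2: Quadrature.* Draw $K=\lceil10\epsilon^{-1}d\log(8d)\rceil$ independent nodes $x_k$ from the probability density $\pi(x)=\|J(x)\|_F^2/d$. Put
$$J_k=\pi(x_k)^{-1/2}J(x_k),\qquad G_k=J_k^TJ_k,\qquad\hat A=\frac1K\sum_kb(x_k)G_k.$$
Then $0\preceq G_k\preceq dI$ and $\mathbb EG_k=I$. For independent matrices with these properties, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\tfrac12I\preceq\frac1K\sum_kG_k\preceq\tfrac32I\tag{13}$$
except with probability at most $2de^{-K/(10d)}\le1/4$.

For fixed $a$, the matrix $\hat A$ has mean $A$. Since $G_k^2\preceq dG_k$,
$$\mathbb E_{\rm nodes}|(\hat A-A)\mathbf c|^2\le4d|\mathbf c|^2/K\le C\epsilon.$$
By Fubini's theorem and Markov's inequality, we can fix nodes for which both (13) and $\mathbb E_a|(\hat A-A)\mathbf c|^2\le C\epsilon$ hold.

For these nodes, $\frac{1-\theta}2I\preceq\hat A\preceq3I$ for every input. The vector $\hat{\mathbf c}=\hat A^{-1}F$ satisfies $\hat{\mathbf c}-\mathbf c=\hat A^{-1}(A-\hat A)\mathbf c$. Hence
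$$|\hat{\mathbf c}|\le C,\qquad\mathbb E|\hat{\mathbf c}-\mathbf c|^2\le C\epsilon.\tag{14}$$

*Step 3: Emulation.* Starting from $\mathbf c^0=0$, consider the iteration
$$\mathbf c^{j+1}=\mathbf c^j+\frac13\Big(F-\frac1K\sum_kJ_k^T\big[b(x_k)\,J_k\mathbf c^j\big]\Big).$$
It contracts towards $\hat{\mathbf c}$ with factor $\varsigma=1-(1-\theta)/6$. Its only nonlinear operations are the $nK$ scalar products in the brackets.

Compute each product with error at most $(1-\varsigma)\epsilon/\sqrt{nd}$. Since $\|J_k\|\le\sqrt d$, each step is perturbed by at most $(1-\varsigma)\epsilon$. By induction, the perturbed iterates satisfy
$$|\tilde{\mathbf c}^j-\hat{\mathbf c}|\le\varsigma^j|\hat{\mathbf c}|+\epsilon,$$
and all factors to be multiplied are bounded by $C\sqrt d$. Put $\ell=\log(2d/\epsilon)$. After $O(\ell)$ steps, the distance to $\hat{\mathbf c}$ is at most $C\epsilon$. Together with (12) and (14), this proves the error bound.

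*Step 4: Size.* Each $b(x_k)$ is a clipped linear function of the encoded input. All of them are computed exactly with $O(Kd_{\mathcal X})$ parameters.

Multiplication on $[-1,1]^2$ can be approximated to accuracy $\eta<1/2$ by a ReLU network of size and depth $O(\log(1/\eta))$ (Yarotsky, 2017, Proposition 3). After rescaling, each of our products needs size and depth $O(\ell)$. We join subnetworks and carry values forward using $x=\max(x,0)-\max(-x,0)$.

One iteration costs $O(Kd)$ parameters for the linear maps. It costs $O(K\ell)$ for the products and the carried values, because $K\ge d$. The total is $O(Kd_{\mathcal X}+Kd\ell+K\ell^2)$, and $K\le C\epsilon^{-1}d\ell$ gives the stated size. The last assertion of the theorem follows from these bounds and (6). ∎

### C.2 The output spectrum

Here $\mathcal X=L^2(D)$. Let $\lambda_j,\phi_j$ be the PCA eigenpairs of $\mu$, and put $t_q=\sum_{j>q}\lambda_j^{1/2}$.

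**Lemma 9.** *For $q,m\ge1$ and $d=\binom{q+m}m$,*
$$\mathcal R_d(\Psi^\dagger_\#\mu)\le C\big(t_q^\kappa+(\theta')^{2m}\big).$$

**Proof.** Since the solutions are bounded, we may assume $t_q\le1$. Write $\xi_j=\langle a,\phi_j\rangle$ and $P_qa=\sum_{j\le q}\xi_j\phi_j$. Omitting zero eigenvalues, define
$$U_1(a)=\sum_{j>q}\lambda_j^{-1/2}\xi_j^2,\qquad U_2(x)=\sum_{j>q}\lambda_j^{1/2}\phi_j(x)^2.$$
Then $\mathbb EU_1=\int_DU_2=t_q$. By Cauchy–Schwarz, almost surely and almost everywhere,
$$|a(x)-P_qa(x)|^2\le U_1(a)U_2(x).$$

Put $\eta=\theta'-\theta$ and $G=\{x\in D:U_2(x)\le\eta\}$. Both $|D\setminus G|$ and $\mathbb P(U_1>\eta)$ are at most $t_q/\eta$. Define
$$\tilde a=1+\mathbf 1_G\,(P_qa-1).$$
The set $G$ is deterministic, so $\tilde a$ is an affine function of $\xi_1,\dots,\xi_q$. On the event $\{U_1\le\eta\}$, it belongs to $\mathcal A_{\theta'}$. Moreover,
$$\mathbb E\|a-\tilde a\|_{L^2}^2\le\mathcal R_q(\mu)+|D\setminus G|\le t_q^2+t_q/\eta\le Ct_q.$$

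The sum $\sum_{k\le m}S(1-\tilde a)^kw_0$ is a $\mathcal Y$-valued polynomial of degree at most $m$ in $q$ variables. Its coefficients span a fixed space $V$ of dimension at most $d$. On $\{U_1\le\eta\}$, formulas (4) and (5) give
$$\operatorname{dist}(\Psi^\dagger(a),V)\le C\big(\|a-\tilde a\|_{L^2}^\kappa+(\theta')^m\big).$$
The complementary event contributes at most $Ct_q$ to the mean-square distance. Jensen's inequality completes the proof. ∎

### C.3 Proof of Theorem 1(b)

Constants may now depend on $g$. Fix $1<\beta'<\beta$. Since $Lg(L)\le Ce^{L/\beta'}$, we have $\mathcal R_d(\mu)\le Cd^{-\beta'}$. The inequality $d\lambda_{2d}\le\mathcal R_d(\mu)$ then gives $\lambda_j\le Cj^{-1-\beta'}$.

Choose $s$ with $1/(1+\beta')<s<1/2$, and define $\nu\in(0,1)$ by $\frac12=\nu+(1-\nu)s$. Hölder's inequality yields
$$t_q\le\mathcal R_q(\mu)^\nu\Big(\sum_j\lambda_j^s\Big)^{1-\nu}\le C\,\mathcal R_q(\mu)^\nu.$$

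For an integer $m\ge1$, take
$$d_{\mathcal X}=q=\lceil mg(m)\rceil,\qquad d_{\mathcal Y}=\binom{q+m}m\le(3e\,g(m))^m.$$
Then $\mathcal R_{d_{\mathcal X}}(\mu)\le e^{-m}$, and Lemma 9 gives $\mathcal R_{d_{\mathcal Y}}(\Psi^\dagger_\#\mu)\le Ce^{-cm}$.

For empirical PCA, take $N=\lceil(d_{\mathcal X}+d_{\mathcal Y})e^{2m}\log(4/\delta)\rceil$ samples. Apply (3) twice, with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, both projection errors exceed their optimal values by at most $Ce^{-m}$.

For exact or empirical PCA, Theorem 5 with $\epsilon=e^{-m}$ now gives error at most $Ce^{-cm}$ and size at most $(2g(m))^{Cm}$. Taking $m=\lceil C'L\rceil$ with $C'$ large proves the claim. ∎

If $\mu$ is affine-uniform, then $P_qa\in\mathcal A_\theta$ already. We may then use $\tilde a=P_qa$ in Lemma 9, which replaces $t_q$ by $\mathcal R_q(\mu)$. For these laws, Theorem 1(b) therefore holds without any growth condition on $g$.

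## Appendix D. Proof of Theorem 6

### D.1 The upper bound

We sum over the modes pointwise in $x$, as in Bachmayr, Cohen and Migliorati (2017). Let $(\rho_i)_{i\ge1}$ be an orthonormal basis of $\mathcal X$. Applying the embedding to all finite rational combinations shows that $\sum_{i\ge1}\rho_i(x)^2\le1$ almost everywhere. With $\rho_0=1$, it follows that
$$\sum_{i\ge0}\|S(\rho_i)v\|_{\mathcal Y}^2\le\int_D\sum_{i\ge0}\rho_i^2\,|\nabla v|^2\le2\|v\|_{\mathcal Y}^2.$$
Define $\mathcal T_k:\ell^2(\mathbb N_0^k)\to\mathcal Y$ by sending the unit vector with index $(i_1,\dots,i_k)$ to $S(\rho_{i_1})\cdots S(\rho_{i_k})w_0$. Iterating the last estimate bounds its Hilbert–Schmidt norm by $C2^{k/2}$. Its $l$-th singular value is therefore at most $C2^{k/2}l^{-1/2}$.

Write $1-a=\sum_{i\ge0}\zeta_i\rho_i$ with $\|\zeta\|_{\ell^2}^2\le1+M^2$. This series converges in $L^\infty$, so $S(1-a)^kw_0=\mathcal T_k\zeta^{\otimes k}$. The $k$-th term of (4) thus lies within $C(2M)^kl^{-1/2}$ of a fixed space of dimension at most $l$.

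Given $m\ge0$, take $l=\lceil(2M/\theta)^{2m}\rceil$ and add these spaces for $k\le m$. The resulting space $V$ satisfies, almost surely,
$$\dim V\le(m+1)l\le M^{C_4m},\qquad\operatorname{dist}(\Psi^\dagger(a),V)\le C\theta^m,$$
where $C_4$ depends only on $\theta$. The choice $m=\lfloor\log d/(C_4\log M)\rfloor$ proves (a).

### D.2 The lower bounds

Take $(m_k,q_k)$-blocks and probabilities $p_k$ with $\sum_kp_k\le1$. Independently of the blocks, select index $k$ with probability $p_k$ and replace all other blocks by zero. With the remaining probability, replace every block by zero. Apply Lemma 7 with $v_k=v_02^{-k}$. Restricting the expectation in $\mathcal R_d(u_k)$ to the event that $k$ is selected, and using Lemma 8, gives
$$\mathcal R_d(\Psi^\dagger_\#\mu)\ge2^{-k}p_ke^{-Cm_k}\qquad\text{for }d\le q_k^{m_k}/2.\tag{15}$$

Let $h^k_{i,l}$ be the modes of block $k$, regarded as functions on $D$. Define $\mathcal X$ by declaring the constant $2^{-1/2}$ and the functions $(2m_k)^{-1/2}h^k_{i,l}$ to be an orthonormal basis. Their squares sum to at most $1$ pointwise. They are also nonzero and orthogonal in $L^2$, so distinct coefficient sequences give distinct functions. Thus $\mathcal X$ is an embedded space.

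If block $k$ is selected, then $\|a-1\|_{\mathcal X}^2\le2q_k$ and $\|a\|_{\mathcal X}^2\le2+2q_k$. Consequently,
$$\mathcal R_d(\mu)\le2\sum_{j>k}p_jq_j\qquad\text{for }d\ge1+\sum_{j\le k}m_jq_j.\tag{16}$$

*Part (b).* Take $q_k=q=\lfloor M^2/4\rfloor$, $m_k=2^k$ and $p_k=e^{-m_k}$. Then $\|a\|_{\mathcal X}\le M$. By (16), $\mathcal R_d(\mu)\le4qe^{-2m_k}$ for $d\ge1+2qm_k$, so the input tail decays exponentially.

Since $M\ge8$ and $m_k\ge2$, we have $M^{m_k}\le q^{m_k}/2$. Given $d$, choose the least $k\ge1$ with $M^{m_k}\ge d$. Then $m_k\le2+2\log d/\log M$, and (15) gives
$$\mathcal R_d(\Psi^\dagger_\#\mu)\ge e^{-Cm_k}\ge c\,d^{-C/\log M}.$$

*Part (c).* Take $m_k=k$, $q_k=2^k$ and $p_k=2^{-(2\beta+1)k}$. The second moment in $\mathcal X$ is finite. Since $1+\sum_{j\le k}j2^j\le4^k$, estimate (16) gives $\mathcal R_{4^k}(\mu)\le C_\beta4^{-\beta k}$. Hence $\mathcal R_d(\mu)=O(d^{-\beta})$.

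By (15), $\mathcal R_d(\Psi^\dagger_\#\mu)>e^{-C_\beta k}$ for $d\le2^{k^2-1}$. Applying (6) with $k=\lfloor\log(1/\epsilon)/C_\beta\rfloor$ completes the proof. ∎
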